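\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SL}{SL}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Short proofs of the barriers for array and tensor scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Franks and Reichenbach (CCC 2021) proved that $3$-dimensional array scaling has
exponential diameter: for some sparse $n\times n\times n$ array, all
$\eps$-approximate minimizers have norm $\Omega(2^{n/3}\log(1/\eps))$ once
$\eps\le\exp(-Cn^2\log n)$. We give a proof that fits on one page and uses only
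the inequality $e^s\ge 1+s$ and a doubling recurrence. It yields the larger bound
$2^{n-3}\log(1/\eps)$, and does so for all $\eps\le(30n)^{-2}$. We also give short
proofs of their diameter bound for tensor scaling, with the QR decomposition in
place of Riemannian geometry, and of their bounds on margin and gap.
\end{abstract}

\section{Introduction}

Scaling problems ask for a vector of nearly minimal norm in a group orbit. They
are convex when the group is commutative and geodesically convex in general. The
analysis of algorithms for them typically involves two parameters. The
\emph{diameter} is the distance from the starting point to an approximate
minimizer. The \emph{margin}, or \emph{gap} in the noncommutative case, measures
how close an unscalable instance can come to being scaled. For matrices both
parameters are polynomially behaved. Franks and Reichenbach \cite{FR21} showed
that with three indices both can be exponentially bad. In this paper we do the
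following.
\begin{enumerate}
\item[i)] We give a much shorter proof of their main theorem, the diameter lower
bound, and of its noncommutative version. The exponent and the range of precisions
improve in both.
\item[ii)] We deduce their bounds on margin and gap from the same construction,
treating all formats at once.
\end{enumerate}
No lemma of \cite{FR21} is assumed. Beyond textbook facts, the only result quoted
without proof is the Kempf--Ness theorem, which is used once, for the gap.
Throughout, $[n]=\{1,\dots,n\}$ and $\log$ is the natural logarithm.

\subsection{The commutative setting: array scaling}

Write $\bar x$ for the mean of the coordinates of $x\in\RR^n$. For a nonnegative
array $p=(p_{ijk})_{i,j,k\in[n]}$ and $x,y,z\in\RR^n$, let
\[
f_p(x,y,z):=\sum_{i,j,k}p_{ijk}\,e^{x_i+y_j+z_k-\bar x-\bar y-\bar z},
\qquad \capa(p):=\inf f_p .
\]
The number $\capa(p)$ is the \emph{capacity} of $p$. Minimizing $f_p$ amounts to
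rescaling the slices of $p$ so that their sums become equal.

\subsubsection{Diameter lower bounds}

\paragraph{Known bounds.}
Matrix scaling has approximate minimizers of polynomial norm, which underlies the
fast algorithms of \cite{ALOW17,CMTV17}. For general geometric programs, Straszak
and Vishnoi \cite{SV19} proved a superpolynomial lower bound. For arrays,
\cite[Theorem~1.1]{FR21} provides an instance with $O(n)$ nonzero entries of bit
complexity $O(n)$, unit sum and capacity $1/2$, whose $\eps$-approximate
minimizers have norm $\Omega(2^{n/3}\log(1/\eps))$ for all
$\eps\le\exp(-Cn^2\log n)$. We know of no other proof of that theorem.

\paragraph{Main theorem.}
We prove the following stronger form.

\begin{thm}\label{thm:diam}
For every $n\ge2$ there is an $n\times n\times n$ array $p$ with $3n-2$ nonzero
entries, each equal to $\frac1{2n}$ or $\frac1{4(n-1)}$, that has unit sum,
capacity $1/2$, and the following property. If $0<\eps\le(30n)^{-2}$ and
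$f_p(x,y,z)\le\capa(p)+\eps$, then
\[
\|(x,y,z)\|_2\ \ge\ 2^{n-3}\log(1/\eps).
\]
\end{thm}

\paragraph{Implications and relation to the literature.}
Since $\exp(-3n^2\log n)\le(30n)^{-2}$ for $n\ge 2$, this contains
\cite[Theorem~1.1]{FR21} with $C=3$. It also answers the question in
\cite[Section~1.2.1]{FR21} whether the bound persists for $\eps$ larger than the
exponentially small gap. A method that starts at the origin and takes steps of
polynomial length needs exponentially many steps to reach even inverse polynomial
precision. Here precision refers to the objective value, as in \cite{FR21}, and not
to the norm of the gradient.

\subsubsection{Margins}

Let $\eta_i:=e_i-\frac1n(1,\dots,1)\in\RR^n$. The \emph{weight} of a word
$u\in[n]^d$ is $\omega(u):=(\eta_{u_1},\dots,\eta_{u_d})$, and $\Omega_{n,d}$
denotes the set of all weights. The \emph{margin} $\gamma(\Omega_{n,d})$ is the
least positive value of $\dist(0,\conv\Gamma)$ over nonempty
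$\Gamma\subseteq\Omega_{n,d}$. The next statement is \cite[Theorem~1.3]{FR21} with
an explicit constant.

\begin{thm}\label{thm:margin}
For all $n\ge2$ and $d\ge3$ we have
$\gamma(\Omega_{n,d})\le 2^{3/2-n\lfloor(d+3)/6\rfloor}\le2^{-nd/32}$.
\end{thm}

For $n=2$, sharper bounds are given by \cite[Theorem~2.1(a)]{FR21} and by the work
of Alon and V\~u \cite{AV97}.

\subsubsection{Proof techniques for the commutative setting}

The diameter proof in \cite[Section~3]{FR21} builds an array with uniform marginals
from a weighted tree, and adds one entry whose weight is exponentially close to the
span of the others. It then computes the kernel of the matrix of weights, bounds its
nonzero singular values, controls the component of an approximate minimizer in the
row space, and pads to reach all $n$.

We reverse the roles of the two parts. The part with uniform marginals is just the
diagonal, and there are many additional entries, all of which must be scaled away.
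Then $f_p-\capa(p)$ is an explicit sum of nonnegative terms, and bounding each term
separately gives the theorem. None of the steps above is needed.

The doubling pattern in our support is not new. After relabelling, and up to one
entry, it is the support of an array of Kravtsov \cite{Kra07}, which \cite{FR21}
uses for the margin but not for the diameter. Our observation is that one extra
entry gives this support a perfect matching, which can serve as the diagonal.
Scaling away everything outside a diagonal is a combinatorial degeneration in the
sense of Strassen \cite{Str87}.

For the margin we follow \cite{FR21} in starting from Kravtsov's array of side $rn$
and encoding each index by $2r-1$ letters from $[n]$. We choose an encoding that
preserves uniformity of marginals in both directions. This removes the elimination
argument of \cite[Appendix~D]{FR21} and the separate construction for $n=2$.

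\subsection{The noncommutative setting}

The group $G=\SL(n,\CC)^d$ acts on $(\CC^n)^{\otimes d}$ by
$g\cdot v=(g_1\otimes\dots\otimes g_d)v$, and
$\capa(v):=\inf_{g\in G}\|g\cdot v\|^2$. The geodesic ball $B_R\subseteq G$
consists of the elements $U\exp(H)$ with $U$ a tuple of unitary matrices and $H$ a
tuple of Hermitian matrices with $\|H\|_F\le R$.

\begin{thm}\label{thm:ncdiam}
For every $n\ge3$ there is a tensor $v\in(\CC^n)^{\otimes3}$ with fewer than $3n$
nonzero entries, all equal to one rational number of bit complexity $O(\log n)$,
such that $1/4\le\capa(v)\le\|v\|^2\le1$ and, for all $0<\eps\le(30n)^{-2}$,
\[
\inf_{g\in B_R}\|g\cdot v\|^2\ge\capa(v)+\eps,
\qquad\text{where } R=2^{n/2-6}\log(1/\eps).
\]
\end{thm}

This strengthens \cite[Theorem~1.4]{FR21}, where the radius is
$\Omega(2^{n/3}\log(1/\eps))$, the precision is at most $\exp(-Cn^2\log n)$, and
the tensor depends on $\eps$. For the consequences of such diameters for interior
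point methods, see Criscitiello, Nieuwboer and Walter \cite{CNW26}.

For $v\neq0$, let $M_a$ be the $a$-th flattening of $v/\|v\|$, an $n\times n^{d-1}$
matrix, and let $\mu(v):=(M_aM_a^\dagger-I_n/n)_{a\in[d]}$. The \emph{moment
polytope} $\Delta_G(v)$ is the closure of the set of ordered spectra of
$\mu(g\cdot v)$, $g\in G$. By the Kempf--Ness theorem (\cite{KN79}, see also
\cite{BFG19}), $0\notin\Delta_G(v)$ if and only if $\capa(v)=0$. The \emph{gap} is
the least positive value of $\dist(0,\Delta_G(v))$. We recover
\cite[Theorem~1.6]{FR21}.

\begin{thm}\label{thm:gap}
For all $n\ge2$ and $d\ge3$ there is a nonzero $v\in(\CC^n)^{\otimes d}$ with
$0<\dist(0,\Delta_G(v))\le2^{-nd/32}$.
\end{thm}

\paragraph{Proof techniques.}
In \cite{FR21} the diameter bound is transferred to $G$ by geodesic convexity and
projection in a Hadamard manifold, followed by a rounding argument. We instead take
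a support made of three-term arithmetic progressions. Such a support is tight, hence
oblique, in Strassen's terminology \cite{Str91,CGLVW}. As in his theory of support
functionals, triangular matrices act on the entries of an oblique support only
through their diagonals, so the QR decomposition performs the transfer. Using
squares to eliminate progressions goes back to Behrend \cite{Beh46}. For the gap we
use free supports \cite{Fra02} in the same way as \cite{FR21}.

\subsection{Organization of the paper}

Section~\ref{sec:diam} contains the whole proof of Theorem~\ref{thm:diam}.
Section~\ref{sec:margin} treats the margin, and Section~\ref{sec:nc} the
noncommutative case.

\section{The diameter bound in the commutative case}\label{sec:diam}

\subsection{Proof outline}

Our array consists of the diagonal and of pairs of entries $(i,j,k)$, $(j,i,k)$.
Near the infimum, the diagonal entries cannot be scaled down by much, while all
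other entries must be tiny. Comparing a pair with the diagonal entries $(i,i,i)$ and
$(j,j,j)$ eliminates $x$ and $y$, and leaves a convexity constraint on $z$ alone.

\begin{lem}\label{lem:key}
Let $E\subseteq[n]^3$ be closed under exchanging the first two coordinates, and
suppose that some $h\in\RR^n$ satisfies $h_i+h_j>2h_k$ for all $(i,j,k)\in E$. Let
$\alpha,\beta\ge\frac1{4n}$, and let $p$ be equal to $\alpha$ on the diagonal, to
$\beta$ on $E$, and to zero elsewhere. Then $\capa(p)=n\alpha$. Moreover, if
$0<\eps\le(30n)^{-2}$ and $f_p(x,y,z)\le\capa(p)+\eps$, then
\[
z_i+z_j-2z_k\ \ge\ \log(1/\eps)\qquad\text{for all }(i,j,k)\in E.
\]
\end{lem}

The condition on $h$ ensures that $E$ is disjoint from the diagonal. We first
choose $E$ so that these constraints force doubling, and then prove the lemma.

\subsection{The construction}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Apply Lemma~\ref{lem:key} with
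\begin{equation}\label{eq:E}
E_n:=\{(k+1,1,k),\ (1,k+1,k)\ :\ 1\le k<n\},\qquad h_k:=2^k,
\end{equation}
and with $\alpha=\frac1{2n}$, $\beta=\frac1{4(n-1)}$. This is allowed because
$h_{k+1}+h_1-2h_k=2>0$. The array $p$ has $3n-2$ nonzero entries, unit sum and
capacity $1/2$. With $L:=\log(1/\eps)$, the constraints of the lemma read
\[
z_{k+1}-z_1\ \ge\ 2(z_k-z_1)+L\qquad(1\le k<n).
\]
By induction $z_n-z_1\ge(2^{n-1}-1)L$. Hence
$\|z\|_2\ge(z_n-z_1)/\sqrt2\ge2^{n-3}L$.
\end{proof}

\subsection{Proof of the convexity constraints}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $t_{ijk}:=x_i+y_j+z_k-\bar x-\bar y-\bar z$ and $s_i:=t_{iii}$. Since
$\sum_is_i=0$,
\begin{equation}\label{eq:sum}
f_p(x,y,z)-n\alpha\ =\ \alpha\sum_{i}\bigl(e^{s_i}-1-s_i\bigr)
+\beta\sum_{(i,j,k)\in E}e^{t_{ijk}},
\end{equation}
and every summand on the right is nonnegative. At $(x,y,z)=\tau(-h,-h,2h)$ we have
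$s_i=0$ and $t_{ijk}=-\tau(h_i+h_j-2h_k)$, so the right-hand side tends to zero as
$\tau\to\infty$. Thus $\capa(p)=n\alpha$.

Now suppose that \eqref{eq:sum} is at most $\eps$. Then each $e^{s_i}-1-s_i$, and
each $e^{t_{ijk}}$ with $(i,j,k)\in E$, is at most $4n\eps\le1$. Therefore
$s_i\ge-2$ and $t_{ijk}\le\log(4n\eps)$. For $(i,j,k)\in E$ we also have
$(j,i,k)\in E$, and so
\[
z_i+z_j-2z_k\ =\ s_i+s_j-t_{ijk}-t_{jik}\ \ge\ -4-2\log(4n\eps)\ \ge\ \log(1/\eps).
\]
The last step is the inequality $16e^4n^2\eps\le1$, which holds as $16e^4<900$.
\end{proof}

\section{The margin of array scaling}\label{sec:margin}

The $a$-th \emph{marginal} of a real array $\lambda$ on $[n]^d$ is the vector in
$\RR^n$ of its slice sums in direction $a$. Call $\lambda$ \emph{balanced} if each
marginal is a constant vector, or equivalently if $\sum_u\lambda_u\,\omega(u)=0$. A
set of words is \emph{free} if any two of them differ in at least two positions.

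\subsection{3-tensors}

For $N\ge2$, delete $(1,1,1)$ from the support used in Section~\ref{sec:diam} to
obtain
\[
S_N:=E_N\cup\{(k,k,k):2\le k\le N\}.
\]
Define a nonnegative array $q$ supported on $S_N\cup\{(1,1,N)\}$ by
\[
q_{k+1,1,k}=q_{1,k+1,k}=2^{-k}\quad(1\le k<N),\qquad
q_{kkk}=1-2^{1-k},\qquad q_{1,1,N}=2^{1-N}.
\]
This is Kravtsov's array. The map $(i,j,k)\mapsto(N+1-k,\pi(i),\pi(j))$, with
$\pi(1)=1$ and $\pi(i)=N+2-i$ for $i\ge2$, takes it to the form in
\cite[Section~2.2]{FR21}.

\begin{lem}\label{lem:three}
All slice sums of $q$ equal $1$. The set $S_N$ is free and carries no balanced
probability distribution.
\end{lem}

\begin{proof}
In the first two directions, slice $1$ sums to $\sum_{k=1}^{N-1}2^{-k}+2^{1-N}=1$.
Every other slice, in any direction, contains a diagonal entry $1-2^{1-k}$ and
further entries of total $2^{1-k}$. For freeness, note that any two coordinates
determine an element of $S_N$: the pairs $(i,j)$ that occur are $(k,k)_{k\ge2}$,
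$(k+1,1)$, $(1,k+1)$, and the pairs $(i,k)$ or $(j,k)$ that occur are
$(k,k)_{k\ge2}$, $(k+1,k)$, $(1,k)$, with no repetition in either list.

A balanced probability distribution $\lambda$ on $S_N$ would have three equal
marginals, whence $\sum\lambda_{ijk}(2^i+2^j-2\cdot2^k)=0$. The bracket is $2$ on
$E_N$ and $0$ on the diagonal, so $\lambda$ would vanish on $E_N$. But then its
marginals vanish at $1$, a contradiction.
\end{proof}

\subsection{$d$-tensors}

For a map $\sigma\colon X\to Y$ of finite sets and $w\in\RR^X$, define the
pushforward $\sigma_*w\in\RR^Y$ by $(\sigma_*w)_b:=\sum_{\sigma(i)=b}w_i$.

\begin{lem}\label{lem:code}
Let $n\ge2$, $r\ge1$ and $N=rn$. There are maps
$\sigma_1,\dots,\sigma_{2r-1}\colon[N]\to[n]$ such that $w\in\RR^N$ is constant if
and only if every $(\sigma_a)_*w$ is constant.
\end{lem}

\begin{proof}
Identify $[n]$ with $\ZZ/n\ZZ$ and let $\sigma_1(i):=i\bmod n$. Consider the $2r-2$
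intervals $W$ of $n$ consecutive integers that start at $ln+1$ or $ln+2$, where
$0\le l\le r-2$. For each of them let $\sigma_W$ equal $\sigma_1+1$ on $W$ and
$\sigma_1$ elsewhere. These are the remaining maps. All their fibres have $r$
elements, so constant vectors have constant pushforwards.

Conversely, suppose that all pushforwards of $w$ are constant. They have the same
sum, so they coincide. If $i_b$ denotes the element of $W$ with residue $b$, then
\[
0=\bigl((\sigma_W)_*w-(\sigma_1)_*w\bigr)_b=w_{i_{b-1}}-w_{i_b},
\]
so $w$ is constant on $W$. Successive intervals overlap, hence $w$ is constant on
$[N-n+1]$ (for $r=1$ this is trivial). Subtracting a constant, we may assume that
$w$ vanishes there. Then $(\sigma_1)_*w=(0,w_{N-n+2},\dots,w_N)$, and since this
vector is constant, $w=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $r:=\lfloor(d+3)/6\rfloor$ and $N:=rn$, so that $6r-3\le d\le6r+2\le 8r$. Write
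$\sigma:=(\sigma_1,\dots,\sigma_{2r-1})$. Let $\Phi(i,j,k)\in[n]^d$ be the word
$(\sigma(i),\sigma(j),\sigma(k))$ followed by $d-(6r-3)$ copies of $\sigma_1(i)$.
By Lemma~\ref{lem:code}, an array $\lambda$ on $[N]^3$ is balanced if and only if
$\Phi_*\lambda$ is.

Put $\Gamma:=\omega(\Phi(S_N))$. Lemma~\ref{lem:three} now shows that
$0\notin\conv\Gamma$ and that $\sum_sq_s\,\omega(\Phi(s))=0$. Moving the term
$s=(1,1,N)$ to the other side and normalizing gives
\begin{equation}\label{eq:xi}
\xi:=\sum_{s\in S_N}\frac{q_s}{N-2^{1-N}}\,\omega(\Phi(s))
=-\frac{\omega(\Phi(1,1,N))}{N2^{N-1}-1}\ \in\ \conv\Gamma .
\end{equation}
Every weight has squared norm $d(1-\frac1n)\le8r(1-\frac1n)\le2N\le N^2$. Using
$N\ge2$ and $N\ge nd/8$, we conclude that
\[
\|\xi\|_2\le\frac1{2^{N-1}-1/N}\le\frac83\,2^{-N}\le2^{3/2-N}\le2^{-N/4}
\le2^{-nd/32}.\qedhere
\]
\end{proof}

\section{The noncommutative case}\label{sec:nc}

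\subsection{Arithmetic progressions and the diameter bound}

In this subsection the coordinates of $\CC^n$ and $\RR^n$ are indexed by a set $I$
of $n$ integers, in increasing order.

\begin{lem}\label{lem:qr}
Let $v\in(\CC^n)^{\otimes3}$ be supported on triples $(i,j,k)\in I^3$ with
$i+j=2k$, and put $p_{ijk}:=|v_{ijk}|^2$. For every $g\in B_R$ there are $x,y,z$
with
\[
f_p(x,y,z)\le\|g\cdot v\|^2\qquad\text{and}\qquad\|z\|_\infty\le2R.
\]
Moreover, $\capa(v)=\capa(p)$.
\end{lem}

\begin{proof}
By the QR and QL decompositions, $g_a=U_ab_a$ with $U_a$ unitary, $b_1,b_2$ upper
triangular and $b_3$ lower triangular. Let $e^{x_i},e^{y_j},e^{z_k}$ be the squared
moduli of the diagonal entries of $b_1,b_2,b_3$. As $|\det b_a|=1$, we have
$\bar x=\bar y=\bar z=0$.

Let $w:=(b_1\otimes b_2\otimes b_3)v$ and fix $(i,j,k)$ with $i+j=2k$. An entry
$v_{i'j'k'}$ can contribute to $w_{ijk}$ only if $i'\ge i$, $j'\ge j$, $k'\le k$
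and $i'+j'=2k'$. These conditions force $(i',j',k')=(i,j,k)$. Hence
$|w_{ijk}|^2=p_{ijk}e^{x_i+y_j+z_k}$, and summing over such triples gives
$f_p(x,y,z)\le\|w\|^2=\|g\cdot v\|^2$.

The number $e^{z_k/2}$ is the modulus of an eigenvalue of $b_3$. It therefore lies
between the extreme singular values of $b_3$, which are those of $g_3$ and belong to
$[e^{-R},e^R]$. Thus $|z_k|\le2R$.

Every $g$ lies in some ball, so $\capa(v)\ge\capa(p)$. Conversely, each value of
$f_p$ equals $\|g\cdot v\|^2$ for a triple $g\in G$ of diagonal matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ncdiam}]
Let $m:=\lfloor(n-3)/2\rfloor$, and let $I$ be any set of $n$ integers containing
$0,\pm1,\pm2,\pm4,\dots,\pm2^m$. Put
\[
E:=\{(1,-1,0),\ (-1,1,0)\}\ \cup\
\{(2a,0,a),\ (0,2a,a)\ :\ a=\pm2^l,\ 0\le l<m\}.
\]
Then $|E|=4m+2<2n$. Choose an integer multiple $c>0$ of $\frac1{20n}$ with
$\frac1{4n}\le c^2\le\frac1{3n}$, which exists because
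$\frac1{\sqrt3}-\frac12>\frac1{20}$. Let $v$ be equal to $c$ on the diagonal and on
$E$, and to zero elsewhere.

All triples in the support satisfy $i+j=2k$, so Lemma~\ref{lem:qr} applies.
Lemma~\ref{lem:key} applies to $p=|v|^2$ with $h_i=i^2$ and $\alpha=\beta=c^2$.
Hence $\capa(v)=\capa(p)=nc^2\ge1/4$, while $\|v\|^2\le3nc^2\le1$.

Suppose that $g\in B_R$ and $\|g\cdot v\|^2\le\capa(v)+\eps$, and put
$L:=\log(1/\eps)$. The two lemmas give a vector $z$ with $\|z\|_\infty\le2R$ and
$z_i+z_j-2z_k\ge L$ on $E$. Set $D_l:=z_{2^l}+z_{-2^l}-2z_0$. The triple $(1,-1,0)$
gives $D_0\ge L$. Adding the constraints for $a=2^l$ and $a=-2^l$ gives
$D_{l+1}\ge2D_l+2L$ for $0\le l<m$. Therefore
\[
8R\ \ge\ D_m\ \ge\ 2^mL\ \ge\ 2^{n/2-2}L,
\]
which is false for $R=2^{n/2-6}L$.
\end{proof}

\subsection{Freeness and the gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
We keep the notation from the proof of Theorem~\ref{thm:margin}. The map $\sigma$
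is injective: if $\sigma(i)=\sigma(j)$, then all pushforwards of $e_i-e_j$ vanish,
so $e_i-e_j$ is constant by Lemma~\ref{lem:code}, and $i=j$. Since $S_N$ is free,
so is $\Phi(S_N)$. Let
\[
v:=\sum_{s\in S_N}\sqrt{q_s}\;e_{\Phi(s)},
\qquad\text{where } e_u:=e_{u_1}\otimes\dots\otimes e_{u_d}.
\]
By freeness, distinct rows of a flattening of $v$ have disjoint supports. So the
matrices in $\mu(v)$ are diagonal, and their diagonals form the vector $\xi$ of
\eqref{eq:xi}. Hence $\dist(0,\Delta_G(v))\le\|\xi\|_2\le2^{-nd/32}$.

Since $0\notin\conv\Gamma$, some $x=(x_1,\dots,x_d)$ in the span of $\Omega_{n,d}$
satisfies $\omega\cdot x<0$ for all $\omega\in\Gamma$. Each $x_a$ has coordinate sum
zero, so the tuple $(\exp(\tau\diag x_a))_{a\in[d]}$ lies in $G$. It multiplies
$e_u$ by $e^{\tau\,\omega(u)\cdot x}$, and thus drives $v$ to zero as
$\tau\to\infty$. So $\capa(v)=0$, and $0\notin\Delta_G(v)$ by the Kempf--Ness
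theorem. As $\Delta_G(v)$ is closed, its distance from the origin is positive.
\end{proof}

\end{document}
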